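# Asymptotically Team-Optimal Distributed MMSE Estimation in Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which networks allow agents with small messages to estimate a Gaussian state as well as the oracle, whose messages are unrestricted. Sayin, Kozat and Başar showed that messages of the size of a local estimate suffice over trees and trees of cliques. We prove that this size is asymptotically sufficient over every network that excludes a fixed minor, including all planar networks, and over every unit disk network. Each agent trails the centralized estimator by at most $1+\epsilon$ times the oracle's lag, plus a constant independent of the network and the sensors. Over minor-free networks, a constant multiple of this size attains $1+\epsilon$ times the oracle team cost at every horizon. Excluding a minor is the exact condition among classes closed under topological minors. In every other such class, messages of size $m^{\beta}$, with $m$ agents and $\beta<1/3$, lose a factor arbitrarily close to two in the worst case, even with identical sensors. Finally, we consider exact team optimality at a fixed horizon over subgraph-closed classes. The required size of linear messages is subpolynomial in $m$ if the class is nowhere dense, and nearly linear otherwise.

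## 1. Introduction

In a sensor network, a measurement helps a distant agent only after it has been relayed there. Consider sensors spread over a region to locate a source. Each should use every reading that has had time to reach it, yet no link can carry all readings separately. The relays must therefore add readings together. If the network has cycles, sums that arrive by different routes overlap, and the receiver cannot take them apart.

Sayin, Kozat and Başar [1] posed this as a team problem, in which the agents choose both their estimates and their messages. Their benchmark is the *oracle*, which has no limit on message size. Time-stamped forwarding attains it with messages that grow linearly in the number of agents. They proved that exchanging local estimates attains it over trees and trees of cliques, and fails over a cycle of four agents. For other networks they proposed using a spanning tree. This leaves open which network structures make small messages as good as unrestricted ones.

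First-order results do not settle the question. Consensus-type estimators can be asymptotically efficient [2], but network distances appear only in the next term of the error. For detection, Carpentiero et al. [3] identify the oracle's learning delay as a weighted mean distance. Mossel, Olsman and Tamuz [4] bound the time needed to aggregate one Gaussian signal per agent. Neighborhood sums have also been approximated by sketches and gossip [5, 6]. Here, however, a fixed relative error in a sum of many readings would cancel the gain from averaging them.

Our contributions are the following. 1) Over minor-free networks, we come within a factor $1+\epsilon$ of the oracle team cost with a message size independent of the number of agents (Theorem 3.1). 2) Over the same networks, we asymptotically attain the oracle's lag with messages of exactly the size of a local estimate (Theorem 3.2). 3) We prove a lower bound of two over networks of degree three, which is sharp for the lag of identical sensors. It shows that excluding a minor is the right condition (Theorem 4.1 and Corollary 4.1). 4) We characterize the subgraph-closed classes that permit exact team optimality with subpolynomial messages (Theorem 5.1).

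Several tools come from other fields. The decomposition in Lemma 3.1 is the buffered cop decomposition of Chang et al. [7], which refines [8]. The counting in that lemma follows the metric coloring numbers of Bourneuf and Pilipczuk [9], and hubs on shortest paths are standard in distance oracles [10]. We include a proof of the form we need. These methods give each pair of agents a short route. Our task is to use all routes at once, count each measurement once, and send one vector per link. The scheduling uses a delay-sequence argument of the kind familiar in packet routing [11]. The lower bounds use ideas from the pattern matrix method [12], small-cut constructions [13], and rank bounds for real messages [14].

Section 2 states the team problem. Section 3 treats minor-free networks, and Section 4 proves the converse. Section 5 concerns exact optimality. Section 6 gives examples, and Section 7 concludes.

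*Notation:* $A'$ is the transpose of $A$ and $\|A\|$ is its operator norm. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. A graph is $K_h$-minor-free if it does not have $h$ disjoint, connected, pairwise adjacent vertex sets. We take $h\ge3$. Planar graphs are $K_5$-minor-free.

## 2. Team Problem with Limited Message Size

The network is a connected undirected graph $G$ on $m$ agents, with hop distance $d$. The state $x\in\mathbb R^p$ is zero-mean Gaussian with covariance $\Sigma_x\succ0$. At time $t=1,2,\dots$, agent $i$ observes
$$y_{i,t}=H_ix+n_{i,t}.$$
The noises are zero-mean Gaussian with covariances $\Sigma_{n_i}\succ0$, independent of each other and of $x$. The graph and the model are common knowledge.

The information $\delta_{i,t}$ of agent $i$ consists of its measurements up to time $t$ and the messages sent to it up to time $t-1$. From $\delta_{i,t}$ it chooses an action $u_{i,t}$ and, as in [1], a message for each neighbor. The team cost is
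$$J(T)=\sum_{t=1}^T\sum_{i=1}^mE\|x-u_{i,t}\|^2 .$$

A strategy is *linear of size $r$* if each message is an affine function of $\delta_{i,t}$ with values in $\mathbb R^r$. It is *digital of size $r$* if each message is a measurable function of $\delta_{i,t}$ with values in $\{0,1\}^r$. Actions are arbitrary measurable functions in both cases. Some restriction on messages is necessary, since a measurable map can pack any vector into one real number.

The oracle action is the conditional mean of $x$ given all $y_{j,\tau}$ with $\tau+d(i,j)\le t$. No strategy does better for any agent at any time. We write $J^o(T)$ for the oracle cost.

Put
$$s_{j,\tau}=H_j'\Sigma_{n_j}^{-1}y_{j,\tau},\qquad F_j=H_j'\Sigma_{n_j}^{-1}H_j,\qquad F=\sum_jF_j .$$
An agent *holds* a nonrandom set $\mathcal D$ of pairs $(j,\tau)$ if it can compute $\sum_{\mathcal D}s_{j,\tau}$. It can then compute the conditional mean given those measurements, whose error covariance is
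$$\Big(\Sigma_x^{-1}+\sum_{(j,\tau)\in\mathcal D}F_j\Big)^{-1}. \tag{1}$$
Enlarging $\mathcal D$ can only decrease (1). In our strategies the action is $E[x\mid\delta_{i,t}]$, which is at least as accurate.

### 2.1. Lag behind the centralized estimator

Whenever we discuss lags, we assume $F\succ0$. The centralized error covariance is $\Sigma^c_t=(\Sigma_x^{-1}+tF)^{-1}$. Define the *lag* of agent $i$ and of the team by
$$\Lambda_i=\limsup_{t\to\infty}\frac{t^2\big(E\|x-u_{i,t}\|^2-\operatorname{tr}\Sigma^c_t\big)}{\operatorname{tr}F^{-1}},\qquad \Lambda=\frac1m\sum_i\Lambda_i .$$
A centralized estimate that is $\theta$ steps old has lag $\theta$.

The weights $\omega_j=\operatorname{tr}(F^{-1}F_jF^{-1})/\operatorname{tr}F^{-1}$ are nonnegative and sum to one. Suppose that at each time $t$, agent $i$ holds a set containing all $(j,\tau)$ with $\tau\le t-\theta_j$. We call the integers $\theta_j$ *delays*. Expanding (1) in powers of $1/t$ gives
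$$\Lambda_i\le\sum_j\omega_j\theta_j,\qquad\text{and for the oracle,}\qquad \Lambda_i^o=\sum_j\omega_jd(i,j). \tag{2}$$
Let $\Lambda^o$ be the oracle's team lag. Let $\Lambda_*=\min_i\Lambda^o_i$, attained at agent $c_0$. By the triangle inequality,
$$d(c_0,i)\le\Lambda_i^o+\Lambda_*. \tag{3}$$

The next bound is Wong's argument for routing trees [15].

**Proposition 2.1:** *Over any network, a linear strategy of size $p$ achieves $\Lambda_i\le\Lambda_i^o+2\Lambda_*$ for all $i$. With identical sensors, it achieves $\Lambda\le2\Lambda^o$.*

*Proof:* Take a shortest-path tree rooted at $c_0$. At each time, every agent $j\ne c_0$ sends its parent $\sum_{\tau\le t}s_{j,\tau}$ plus the latest messages from its children. The root forms the same total, which is relayed down the tree. The delays are $d(j,c_0)+d(c_0,i)$, so $\Lambda_i\le\Lambda_*+d(c_0,i)$. The first claim follows from (3). With identical sensors, the average of $d(c_0,i)$ is $\Lambda_*\le\Lambda^o$. $\square$

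## 3. Distributed-MMSE Estimation over Minor-Free Networks

### 3.1. Hubs

We first find meeting points that preserve distances and interact with few earlier meeting points.

**Lemma 3.1:** *Let $G$ be $K_h$-minor-free. Fix an accuracy $0<\epsilon\le1$ and an integer scale $\lambda\ge1$, and put $\gamma=\lfloor\epsilon\lambda\rfloor$. There is an ordered set of agents, called hubs, and a subgraph $G_c\ni c$ for each hub $c$, with the following properties. Here $d_c$ is the distance from $c$ in $G_c$, and $k$ depends only on $h$ and $\epsilon$.*

- *(H1) If $c'$ precedes $c$, then $G_c\subseteq G_{c'}$.*
- *(H2) For all $i,j$, some hub $c$ has $d_c(i)+d_c(j)\le d(i,j)+\gamma$.*
- *(H3) For each hub $c$, at most $k$ hubs $c'$ equal to or preceding $c$ have $d_{c'}(c)\le5\lambda$.*

*Proof:* Put $b=\lfloor\gamma/(2h)\rfloor$, so that $b+1>\epsilon\lambda/(2h)$.

*Step 1: Blocks.* We partition the vertices into blocks, created one at a time. Unassigned vertices are *free*. Each component $Q$ of the free vertices carries a list of blocks. Initially $Q=G$ and its list is empty. While a free component $Q$ exists, apply one of two rules.

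- **Create.** Suppose every listed block is adjacent to $Q$. Choose $v\in Q$. For each listed block, take a shortest path in $G[Q]$ from $v$ to a vertex adjacent to that block. If the list is empty, take the one-vertex path $v$. These paths form the *skeleton* of a new block $S$. Set $Q_S=Q$, and call the listed blocks the *parents* of $S$. The components of $Q\setminus S$ inherit the list with $S$ added.
- **Grow.** Otherwise choose a listed block $X$ not adjacent to $Q$. For $b$ rounds, every free vertex of $Q$ adjacent to a block younger than $X$ joins one such block. The remaining components inherit the list with $X$ removed.

Each rule removes free vertices or shortens a list, so the process ends. By induction, blocks are connected, blocks on a common list are pairwise adjacent, and every block adjacent to a free component is on its list. A block and its parents form a clique minor, so there are at most $h-2$ parents. If $S$ is on a list, every older block on that list is a parent of $S$.

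A block $S$ grows only when one of its parents leaves the list. Another induction therefore shows the following: if $j$ parents of $S$ are missing from the list of $Q$, then each vertex of $S$ adjacent to $Q$ is within distance $jb$ of the skeleton, inside $S$. The vertices added when the next parent leaves are within $(j+1)b$. Hence all of $S$ is within $(h-2)b$ of its skeleton.

*Step 2: Three properties.* Let $G_X$ be induced by the final block $X$ and all younger blocks.

(a) *A connected subgraph of $G_X$ that meets $X$ lies in $Q_X$.* Indeed, $X\subseteq Q_X$, and all vertices of $G_X$ were free just before $X$ was created. In particular, the skeleton paths of $X$ are shortest paths in $G_X$.

(b) *If $X$ is older than $S$ and meets or is adjacent to $Q_S$, then $X$ is a parent of $S$.* A neighbor of $Q_S$ outside $Q_S$ was already assigned when $S$ was created, so its block was listed. A vertex inside $Q_S$ can join an older block only if that block is still listed.

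(c) *If $X$ is older than $S$ and a path of length at most $b$ in $G_X$ joins $v\in S$ to $X$, then $X$ is a parent of $S$.* By (a), $X$ was once on the list of the component containing $v$. Suppose it was removed before $S$ was created, by a Grow step on $Q\ni v$. The block $X$ never receives a vertex of $Q$, so the path leaves $Q$. Its first vertex outside $Q$ was already assigned. That vertex is not in $X$, which was not adjacent to $Q$, so it is in a younger block. The $b$ rounds therefore absorb $v$. This contradicts $v\in Q_S$.

*Step 3: Counting blocks.* Let $W_n(S)$ consist of the blocks $X$, no younger than $S$, that are joined to $S$ by a path in $G_X$ of length less than $n(b+1)$. Thus $W_0(S)$ is empty.

Suppose $X\in W_n(S)$ is neither $S$ nor a parent of $S$. Follow the path from $S$, recording each block older than all those met before. This gives $S=Y_0,Y_1,\dots,X$. By (a) and (b), each recorded block after $S$ is a parent of the previous one. Let $Y$ be the first that is neither $S$ nor a parent of $S$. There are at most $(h-2)^2$ choices for $Y$. By (c), reaching $Y$ takes at least $b+1$ steps, so $X\in W_{n-1}(Y)$. Thus
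$$|W_n(S)|\le h-1+(h-2)^2\max_Y|W_{n-1}(Y)|,$$
which gives $|W_n(S)|\le h^{2n}$.

*Step 4: Hubs.* On each skeleton path of each block $X$, take every $(b+1)$th vertex as a hub $c$, starting with the first, and set $G_c=G_X$. Order hubs from older to younger blocks, breaking ties arbitrarily. Then (H1) holds.

For (H2), let $X$ be the oldest block met by a shortest path from $i$ to $j$. The path lies in $G_X$. Any of its vertices in $X$ is within $(h-1)b\le\gamma/2$ of a hub of $X$, inside $X$.

For (H3), take $n=\lceil10h/\epsilon\rceil$, so that $n(b+1)>5\lambda$. If $c\in S$, the block $X$ of $c'$ belongs to $W_n(S)$. The qualifying hubs of one skeleton path of $X$ are within $10\lambda$ of each other in $G_X$. By (a) there are at most $2n$ of them. Hence $k=2nh^{2n+1}$ works. $\square$

### 3.2. Hub aggregation algorithm

A pair of agents may have several good hubs, so adding the totals from different hubs would count data repeatedly. We split each hub's total into a bounded number of parts, from which every receiver can select disjoint ones.

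Let $B_c$ be a breadth-first tree of $G_c$ rooted at $c$ and truncated at depth $2\lambda$. For $j\in B_c$, let $\hat d_c(j)$ be $d_c(j)$ rounded down to a multiple of $\gamma+1$. Put $\hat d_c(j)=\infty$ for $j\notin B_c$. The *type* of $j$ in $B_c$ is the list of values $\hat d_{c'}(j)$, where $c'$ ranges over $c$ and the earlier hubs whose trees meet $B_c$.

**Table 1:** The hub aggregation (HA) algorithm. Each agent $j$ has an input $v_j\in\mathbb R^p$ at time $t_0$.

| Phase | Operation |
|---|---|
| Collection | For each hub $c$ and each type, with $\hat d_c=\alpha$, sum the inputs of that type toward $c$. An agent at depth $1\le e\le\alpha+\gamma$ transmits at time $t_0+\alpha+\gamma-e$. |
| Broadcast | Relay this sum down $B_c$. An agent at depth $e$ has it, and forwards it, at time $t_0+\alpha+\gamma+e$. |
| Selection | At time $t_0+\theta$, say that $c$ *serves* $(j,i)$ if $i,j\in B_c$ and $\hat d_c(j)+\gamma+d_c(i)\le\theta$. Agent $i$ takes each $v_j$ from the first hub that serves $(j,i)$. |

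**Lemma 3.2:** *A run of HA lasts at most $5\lambda$ steps. It sends at most $k_1=k(2/\epsilon+2)^k$ vectors in each direction of each link. At time $t_0+\theta$, each agent $i$ can compute $\sum_jv_j$ over a nonrandom set containing all $j$ with*
$$d(i,j)\le\min(\lambda,\theta-2\gamma).$$

*Proof:* The duration is at most $2\lambda+\gamma+2\lambda$. By (H3), a type has at most $k$ entries, and each takes at most $2/\epsilon+2$ values. Applying (H3) to the last tree containing a link shows that the link lies in at most $k$ trees. Each type in each tree uses each direction at most once.

Fix $i$ and $\theta$. An earlier hub can serve $j\in B_c$ only if its tree meets $B_c$. Hence whether $c$ is the first hub serving $(j,i)$ depends on $j$ only through its type in $B_c$. The selection therefore adds whole type sums, all of which have arrived, and counts each served agent exactly once.

Finally, let $d(i,j)\le\min(\lambda,\theta-2\gamma)$. The hub given by (H2) has $i,j\in B_c$ and serves $(j,i)$. $\square$

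### 3.3. Finite-horizon team cost

**Theorem 3.1:** *For every $h$ and $\epsilon>0$ there is a constant $C$ with the following property. Over every $K_h$-minor-free network and for every measurement model, a linear strategy of size $Cp$ achieves*
$$J(T)\le(1+\epsilon)J^o(T)\qquad\text{for all }T.$$

*Proof:* Let $\epsilon\le1$ and fix a scale $\lambda$. Cover the times $1,\dots,\lambda+1$ by consecutive batches of length $\gamma+1$. There are at most $1/\epsilon+2$ batches. At the end of each batch, run HA with $v_j$ equal to the sum of $s_{j,\tau}$ over that batch.

By Lemma 3.2, a pair $(j,\tau)$ with $\tau+d(i,j)\le\lambda+1$ is included at agent $i$ from time $\tau+d(i,j)+3\gamma$ on. The batches are disjoint. So at time $\lambda+1+3\gamma$, agent $i$ holds a set containing the oracle's data for time $\lambda+1$.

Run this scheme for every scale $\lambda=\lfloor(1+\epsilon)^\nu\rfloor$, $\nu\ge0$. Scale $\lambda$ transmits only at times in $(\epsilon\lambda,8\lambda]$. Hence at most $1+\log(16/\epsilon)/\log(1+\epsilon)$ scales are active at once, and the message size is at most $Cp$.

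Every integer $n\ge1$ has a scale in $[n,(1+\epsilon)n]$. Each agent therefore reaches the oracle's accuracy for time $n+1$ by an integer time at most $1+(1+7\epsilon)n$. This also holds for $n=0$.

Errors are nonincreasing in time. So if an agent's oracle error exceeds a level $z$ at exactly $n$ times in $[1,T]$, its actual error exceeds $z$ at no more than $(1+7\epsilon)n$ such times. Integrate over $z$, sum over agents, and rescale $\epsilon$. $\square$

### 3.4. Messages of the size of a local estimate

We now send a single $p$-vector per link, direction and step. Time sharing would multiply all delays by a constant. Instead, we show that conflicts cost only a bounded number of steps in each long frame.

**Theorem 3.2:** *For every $h$ and $\epsilon>0$ there is a constant $C$ with the following property. Over every $K_h$-minor-free network and for every model with $F\succ0$, a linear strategy of size $p$ achieves*
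$$\Lambda_i\le(1+\epsilon)\Lambda_i^o+C\qquad\text{for every agent }i.$$

*Proof:* Let $\epsilon\le1/2$. By Proposition 2.1, we may assume that $\Lambda_*$ exceeds any chosen constant depending on $h$ and $\epsilon$. Use the hubs for scale $\lambda=\lceil2\Lambda_*/\epsilon^2\rceil$ and accuracy $\epsilon^3$. Then $\gamma\le3\epsilon\Lambda_*$.

*Step 1: A nominal schedule.* We first ignore link capacities. Call $j$ *far* if $d(j,c_0)>\Lambda_*/\epsilon^2$. By Markov's inequality, far agents have total weight at most $\epsilon^2$. Run the following with period $\gamma+1$.

- Run HA on successive batch sums, with far agents entering zero.
- Run the tree scheme of Proposition 2.1 twice, once for all data and once for the data of far agents. Keep only the transmissions for totals formed at $c_0$ at multiples of $\gamma+1$.

Suppose $d(i,c_0)\le\Lambda_*/\epsilon$. Every agent that is not far is within distance $\lambda$ of $i$. Agent $i$ adds the HA results to the latest tree total for far agents. Its delays are at most $d(i,j)+3\gamma$, plus $2d(i,c_0)$ for far $j$. Their weighted mean is at most
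$$\Lambda_i^o+3\gamma+2\epsilon\Lambda_*\le(1+11\epsilon)\Lambda_i^o .$$

Any other agent uses the tree total for all data, with weighted mean delay at most $\Lambda_i^o+2\Lambda_*+\gamma$. For such an agent, (3) gives $\Lambda_*\le2\epsilon\Lambda_i^o$. This is again at most $(1+11\epsilon)\Lambda_i^o$.

*Step 2: Frames.* Let $D\le M\le\lambda$ be integers chosen below. Divide nominal time into frames of length $M$, numbered $f=0,1,\dots$. Postpone every broadcast by $M$ nominal steps, so that it starts in a later frame than the one in which its collection ends.

A *wave* is one collection or one broadcast. Its host graph $G_w$ is $G_c$ for a wave on $B_c$, and $G$ for a wave on the tree of Proposition 2.1. In wave $w$ with root $c$, agent $v$ transmits at nominal time
$$\nu_w(v)=\text{constant}\pm d_{G_w}(c,v).$$
This formula defines a 1-Lipschitz function on the component of $c$ in $G_w$.

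Give the waves distinct priorities. Waves on the tree of Proposition 2.1 come first, and the others follow the order of their hubs. By (H1), the host graph of a wave contains that of every wave of lower priority.

A transmission at nominal time $u$ in frame $f$ is *released* at real time $u+fD$. It is *ready* once it is released and its inputs have arrived. At each step, each directed link carries its ready transmission of highest priority. The *lateness* of a transmission is its actual time minus its release time.

We claim that every lateness is less than $D$. Each frame then finishes before the next begins, so by induction we may consider one frame in isolation.

*Step 3: Few waves are relevant.* Fix a transmission of wave $w$ from agent $v$. Call $w'$ *relevant* to it if $w'$ has priority at least that of $w$ and transmits, in this frame, from an agent within distance $\lambda$ of $v$ in $G_{w'}$.

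If $w'$ is on a hub tree $B_{c'}$, then $w$ is on some $B_c$, and $d_{c'}(c)\le2\lambda+\lambda+2\lambda$. By (H3), relevant waves lie on at most $k+1$ trees. For all of them, $\nu_{w'}(v)$ lies in one interval of length $3\lambda$. The waves on a tree form at most $2k_1+4$ families, each repeating with period $\gamma+1>\epsilon^3\lambda$. Hence at most $k_2$ waves are relevant, for an integer $k_2$ depending only on $h$ and $\epsilon$.

Set
$$D_0=0,\qquad D_{n+1}=k_2(D_n+1),\qquad D=D_{k_2},\qquad M=\lceil D/\epsilon\rceil .$$
We take $\Lambda_*$ large enough that $\lambda\ge k_2M$.

*Step 4: Bounding lateness.* Suppose a transmission of $w$ has lateness at least $D_{n+1}$. Trace back through the inputs that arrived last, until reaching a transmission that was ready on release. This gives a path of at most $M$ links in $G_w$. Follow a token along this path in real time. It waits at least $D_{n+1}$ steps, each time because a relevant wave of higher priority uses the link. Some wave $w'$ causes at least $D_n+1$ of these waits.

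When the token is at $v'$ at real time $t$, consider
$$t-fD-\nu_{w'}(v').$$
This quantity does not decrease when the token moves, since $G_w\subseteq G_{w'}$ and $\nu_{w'}$ is 1-Lipschitz. It increases by one when the token waits. Whenever $w'$ blocks the token, it equals the lateness of the blocking transmission. These latenesses are therefore distinct nonnegative integers, and one is at least $D_n$.

Starting from a transmission with lateness at least $D$, apply this argument $k_2$ times. We obtain $k_2+1$ waves of strictly increasing priority. Each transmits within distance $k_2M\le\lambda$ of the original sender, measured in its own host graph. All are relevant to the original transmission, which contradicts Step 3. This proves the claim.

*Step 5: Real delays.* Add the terms $s_{j,\tau}$ from the $D$ extra steps after each frame to the input for the next nominal time. A nominal delay $\theta$ then becomes a real delay of at most $(1+D/M)\theta+O(M)$. By (2),
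$$\Lambda_i\le(1+\epsilon)(1+11\epsilon)\Lambda_i^o+O(M).$$
Rescale $\epsilon$. $\square$

**Remark 3.1:** *Like the algorithms in [1], these strategies are designed in advance from the graph and the model. The constants do not depend on $m$, $p$, the degrees, the diameter or the signal-to-noise ratios. They are very large as functions of $1/\epsilon$, and we make no claim of practical efficiency.*

## 4. A Lower Bound for General Networks

We construct networks in which most pairs of agents have short routes, but no strategy with small messages can weight these routes evenly.

### 4.1. A matrix lemma

Let $\mathcal A=(\mathbb F_2^\ell)^n$, $U=2^\ell$ and $N=|\mathcal A|=U^n$. For $a,b\in\mathcal A$, let $X(a,b)$ count the coordinates $\nu\le n$ with $\langle a_\nu,b_\nu\rangle=0$. Put
$$w=\lceil n/2-n^{2/3}\rceil,\qquad \Delta=\lfloor n^{0.9}\rfloor .$$
Call $a$ and $b$ *linked* if $X(a,b)\ge w$.

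**Lemma 4.1:** *Fix $\eta>0$. If $n$ is large enough, and then $\ell$ is large enough, there is an $N\times N$ matrix $\Psi$ such that*
$$\|\Psi\|^2\le C_nNU^{\Delta},\qquad \frac1{N^2}\sum_{a,b}\big(1-\Psi_{ab}\mathbf 1[a,b\text{ linked}]\big)^2\le\eta^2,$$
*where $C_n$ does not depend on $\ell$. In particular, at most a fraction $\eta^2$ of pairs are unlinked.*

*Proof:* We use Jackson's theorem [16]: a function on $[-1,1]$ with Lipschitz constant $A$ is uniformly within $O(A/e)$ of a polynomial of degree at most $e$.

Let $w'=\lceil2n^{2/3}\rceil$. The even function $\cos(\pi\min(nv^2,w'))$ has Lipschitz constant at most $2\pi\sqrt{nw'}=O(n^{5/6})$. Approximate it with degree $2\Delta$ and take the even part. The result is $P(nv^2)$ with $\deg P\le\Delta$. For large $n$, we have $|P|\le2$ on $[0,n]$, and
$$|P(z)-(-1)^z|=O(n^{-1/15})\qquad(z=0,1,\dots,w').$$

Define $\Psi_{ab}=(-1)^{X-w}P(X-w)$, where $X=X(a,b)$. For uniform $a,b$, the variable $X$ is binomial with parameters $n$ and $(1+1/U)/2$. For large $\ell$, Chebyshev's inequality gives $X\in[w,w+w']$ with probability $1-O(n^{-1/3})$. This proves the second bound.

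For the first, put $\chi_\nu=(-1)^{\langle a_\nu,b_\nu\rangle}$. Then $X=\sum_\nu(1+\chi_\nu)/2$ and $(-1)^{n-X}=\prod_\nu\chi_\nu$. Hence $\Psi$ is a linear combination of the matrices $\prod_{\nu\in I}\chi_\nu$ with $|I|\ge n-\Delta$, and the coefficients do not depend on $\ell$. Each of these is a tensor product of $|I|$ Hadamard matrices and $n-|I|$ all-ones matrices of order $U$. Its norm is $U^{n-|I|/2}\le U^{(n+\Delta)/2}$. $\square$

### 4.2. Networks of degree three

**Theorem 4.1:** *Let $\epsilon>0$ and $0<\beta<1/3$. There are networks of maximum degree three, with identical scalar sensors and arbitrarily large $m$ and $\Lambda^o$, and for each a horizon $T$, such that every linear or digital strategy of size $r\le m^\beta$ has*
$$\Lambda\ge(2-\epsilon)\Lambda^o\qquad\text{and}\qquad J(T)\ge(2-\epsilon)J^o(T).$$

*Proof:* Fix a large integer $g$. Apply Lemma 4.1 with $\eta=1/g$, taking $n$ so large that
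$$3\beta/2+\Delta/n<1/2. \tag{4}$$
We let $\ell\to\infty$. All $o(1)$ terms are uniform in the strategy and in time.

*Step 1: The network.* Take $g$ groups of *centers*, each indexed by $\mathcal A$. For each pair of groups $e<e'$, each $w$-element set $I\subseteq\{1,\dots,n\}$, and each $\alpha\in(\mathbb F_2^\ell)^I$, add a new edge called a *gate*. Edges called *cables* join its ends to centers as follows.

- One end is joined to each center $a$ of group $e$ with $a_I=\alpha$.
- The other is joined to each center $b$ of group $e'$ with $\langle\alpha_\nu,b_\nu\rangle=0$ for all $\nu\in I$.

Centers in different groups are attached to a common gate exactly when they are linked. Each pair of groups has $N_0=\binom nwU^w=o(\sqrt N)$ gates. Finally, attach $\lceil\sqrt N\rceil$ pendant edges, called *tails*, to each center.

Put $L_0=4n\ell$ and $L=gL_0$. Replace every cable by a path of $L$ links and every tail by a path of $L_0$ links. Replace each center and each gate end by a balanced binary tree with one leaf per incident edge. These trees have diameter at most $L_0$.

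The resulting network has maximum degree three and $m=N^{3/2+o(1)}$ agents. A fraction $1-o(1)$ of them lie on tails. Since the label $0$ is linked to every label, the network is connected and its diameter is at most an absolute constant times $L$.

Consider two tail agents in different groups. If their centers are linked, their distance is at most $2L+7L_0$. Otherwise, any path between them visits a third center and uses at least four cables, so their distance is at least $4L$.

Use the model
$$y_{i,t}=\sqrt{\rho/m}\,x+n_{i,t},\qquad\rho=\sqrt g/L,$$
where $x$ and the noises are standard Gaussian.

*Step 2: Recent data of one group are nearly inaccessible.* Fix $t$. Call the last $\theta=\min(t,4L)$ times the *window*. Fix a group $e$. Let $\xi_a$ be the sum of the window noises on the tails of its center $a$, normalized to unit variance. Let $R$ consist of $x$ and the component of the noise vector up to time $t$ that is orthogonal to $\xi=(\xi_a)$. Then $\xi$ is standard Gaussian and independent of $R$, and together they determine all measurements.

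Fix another group $e'$. For its center $b$, let $\mathcal F_b$ be generated by $R$ and the information at time $t$ of all agents on the tails of $b$. Define a seminorm on matrices by
$$[A]^2=\frac1N\sum_b\Big\|E\Big[N^{-1/2}\sum_aA_{ab}\xi_a\,\Big|\,\mathcal F_b\Big]\Big\|_2^2 .$$
Conditional expectation is a contraction, so $[A]^2\le N^{-2}\sum_{a,b}A_{ab}^2$. Moreover, $[A]=0$ if $A$ is supported on unlinked pairs. Indeed, by the distance bound, $\mathcal F_b$ depends only on $R$ and on those $\xi_a$ with $a$ linked to $b$.

Let $Z$ collect the messages that leave group $e$ through its gates during the window. It consists of at most $B=4LrgN_0$ scalars or bits. These gates separate group $e$ from the other groups, so $\mathcal F_b$ is determined by $(R,Z)$. Put $\mu=E[\xi\mid R,Z]$. We claim that $E\|\mu\|^2\le2B$.

For a linear strategy, $\mu$ is an orthogonal projection of $\xi$ of rank at most $B$. For a digital strategy, note that a distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ from the standard Gaussian. This follows from the variational formula for relative entropy, with the test function $\mu'\xi$. Therefore
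$$E\|\mu\|^2\le2I(\xi;Z\mid R)\le2B\ln2 .$$

By Jensen's inequality, Lemma 4.1 and (4),
$$[\Psi]^2\le N^{-2}\|\Psi\|^2E\|\mu\|^2\le N^{3\beta/2+\Delta/n-1/2+o(1)}=o(1).$$
Write the all-ones matrix, entry by entry, as
$$1=(1-\Psi\mathbf 1_{\rm linked})+\Psi-\Psi\mathbf 1_{\rm unlinked}.$$
With $\sigma_e=N^{-1/2}\sum_a\xi_a$, the triangle inequality gives
$$\Big(\frac1N\sum_b\|E[\sigma_e\mid\mathcal F_b]\|_2^2\Big)^{1/2}\le\frac1g+o(1). \tag{5}$$

*Step 3: All groups.* Let $\sigma$ be the normalized sum of all window noises in the network. Then $\|\sigma-g^{-1/2}\sum_e\sigma_e\|_2=o(1)$. Let $\mathcal G_i$ be generated by $\delta_{i,t}$, $x$, and the noises before the window.

If $i$ is on a tail of $b$ in group $e'$, then $\mathcal G_i\subseteq\mathcal F_b$ for each choice of $e\ne e'$. Apply (5) to these groups, and use $\|\sigma_{e'}\|_2=1$ for the remaining one. The root mean square of $\|E[\sigma\mid\mathcal G_i]\|_2$ over tail agents is then at most $2/\sqrt g+o(1)$. So for large $\ell$,
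$$\frac1m\sum_i\|E[\sigma\mid\mathcal G_i]\|_2^2\le\frac5g. \tag{6}$$

*Step 4: Lag.* Let $u^c_t$ be the centralized estimate. By orthogonality,
$$E(x-u_{i,t})^2-\Sigma_t^c=E(u_t^c-u_{i,t})^2 .$$
Now $u_t^c$ equals $\Sigma_t^c\sqrt{\rho\theta}\,\sigma$ plus a $\mathcal G_i$-measurable term. By (6), the average excess error is at least $(\Sigma^c_t)^2\rho\theta(1-5/g)$. Since $F=\rho$ and $\Sigma^c_t=1/(1+\rho t)$, we obtain
$$\Lambda\ge4L(1-5/g).$$

All but a fraction $2/g$ of the ordered pairs of agents lie on tails of linked centers in different groups. Their distances are between $2L$ and $2L+7L_0$. Hence $\Lambda^o=2L(1+O(1/g))$.

*Step 5: Team cost.* Take $T=4L$. For $t\le T$, the variable $x-\sqrt{\rho t}\,\sigma$ is uncorrelated with every measurement up to time $t$, and hence independent of them. Thus
$$E[x\mid\delta_{i,t}]=\sqrt{\rho t}\,E[\sigma\mid\delta_{i,t}].$$
By (6), the average error is at least $1-5\rho t/g$. Therefore $J(T)\ge4Lm(1-20/\sqrt g)$.

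By Markov's inequality, all but a fraction $4/g$ of the agents have at least $m/2$ agents within distance $2L+7L_0$. The oracle cost of each such agent is at most
$$2L+7L_0+\sum_{z=1}^{T}\frac1{1+\rho z/2}=2L\big(1+O(g^{-1/2}\log g)\big).$$
Every other agent costs at most $4L$. Taking $g$ large proves both claims. $\square$

By Proposition 2.1, the factor two is sharp for the lag of identical sensors. Over these networks, polynomially large messages give essentially no improvement on one scalar sent along a spanning tree.

A class of graphs is *closed under topological minors* if it is preserved by deleting agents or links, and by replacing an agent of degree two with a direct link.

**Corollary 4.1:** *Let $\mathcal C$ be closed under topological minors. The following are equivalent.*

1. *For some $h$, every graph in $\mathcal C$ is $K_h$-minor-free.*
2. *For every $\epsilon>0$, the conclusion of Theorem 3.1 holds over $\mathcal C$ with some constant $C$.*
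3. *For every $\epsilon>0$, the conclusion of Theorem 3.2 holds over $\mathcal C$ with some constant $C$.*

*If these fail, $\mathcal C$ contains all the networks of Theorem 4.1.*

*Proof:* Theorems 3.1 and 3.2 show that 1 implies 2 and 3. If 1 fails, every graph is a minor of a member of $\mathcal C$. A minor of maximum degree three is also a topological minor [17, Section 1.7]. So $\mathcal C$ contains every graph of maximum degree three, and Theorem 4.1 rules out 2 and 3. $\square$

## 5. Exact Oracle Performance over a Fixed Horizon

We now require $J(T)=J^o(T)$, and allow the message size to depend on $T$. The *$L$-subdivision* of a graph replaces each edge by a path of $L$ edges. A subgraph-closed class is *nowhere dense* if there is no $L$ for which it contains the $L$-subdivisions of all graphs [18].

Given an order on the agents, let $A_v$ be the set of $u$ joined to $v$ by a path of length at most $2T$ on which $u$ is the least vertex. We use two published facts about a nowhere dense class, for fixed $T$.

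- **(S1)** [18] For each $\eta>0$ there is $C_1$ such that every $m$-vertex graph in the class has an order with $|A_v|\le C_1m^\eta$ for all $v$.
- **(S2)** [19] There is $C_2$ such that, in every graph of the class, the balls of any given radius at most $T$ have at most $C_2|A|^2$ distinct intersections with any nonempty vertex set $A$.

**Theorem 5.1:** *Let $\mathcal C$ be closed under subgraphs.*

1. *Suppose $\mathcal C$ is nowhere dense. For every $T$ and $\eta>0$ there is $C$ such that, over every network in $\mathcal C$ and for every model, a linear strategy of size at most $Cm^\eta p$ achieves $J(T)=J^o(T)$.*
2. *Otherwise, there are $T$, $c>0$, and arbitrarily large networks in $\mathcal C$ with identical scalar sensors, over which any linear strategy with $J(T)=J^o(T)$ has size at least $cm/\log^2m$.*

*Proof:* For part 1, take an order from (S1) and fix $0\le\lambda<T$. Let $d_v$ be the distance from $v$ in the subgraph induced by the vertices $\ge v$. Let $B_v$ be a breadth-first tree of this subgraph, truncated at depth $\lambda$. Say that $v$ serves $(j,i)$ if

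- $d_v(j)+d_v(i)\le\lambda$, and
- no $u\in A_v\setminus\{v\}$ has $d(j,u)+d(u,i)\le\lambda$.

Pairs at distance greater than $\lambda$ are not served. For any other pair, let $v^*$ be the least vertex with $d(j,v^*)+d(v^*,i)\le\lambda$. Every vertex on a shortest path from $v^*$ to $j$ or to $i$ satisfies the same inequality, and so is at least $v^*$. Hence $v^*$ serves the pair.

Suppose $v\ne v^*$ satisfies the first condition. Then $v>v^*$, and the walk from $v$ to $j$ to $v^*$ shows that $v^*\in A_v$. So $v$ fails the second condition. Thus each pair within distance $\lambda$ is served exactly once.

Define the type of $j\in B_v$ by $d_v(j)$ and the intersections of $A_v$ with the balls of radii $0,\dots,\lambda$ about $j$. Whether $v$ serves $(j,i)$ depends on $j$ only through this type. By (S2), there are at most $T(C_2|A_v|^2)^T$ types. Also, an agent $j$ lies in $B_v$ only if $v\in A_j$.

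Collect each type sum at $v$ in $d_v(j)$ steps and broadcast it down $B_v$. After $\lambda$ steps, each agent knows the exact sum over its ball of radius $\lambda$. Doing this for every $\lambda<T$ and every measurement time gives each agent the oracle's sum. The message size is $p$ times a fixed polynomial in $\max_v|A_v|$. Choose the exponent in (S1) small enough.

For part 2, choose $L$ such that $\mathcal C$ contains all $L$-subdivisions. Take $k$ disjoint edges $e^-e^+$, for $e=1,\dots,k$. For each nonempty $a\subseteq\{1,\dots,k\}$, add a left vertex joined to $e^-$ for $e\in a$, and a right vertex joined to $e^+$ for $e\in a$. The $L$-subdivision is connected and has $m=\Theta(k2^k)$ agents. Left vertex $a$ and right vertex $b$ are at distance $3L$ if $a\cap b\ne\emptyset$, and farther apart otherwise.

Set $T=3L+1$ and $H_i=\Sigma_{n_i}=1$. If $J(T)=J^o(T)$, every action equals the oracle action almost surely. At time $T$, the coefficient of $y_{a,1}$ in the action of $b$ is then $\mathbf 1[a\cap b\ne\emptyset]$ times a positive number depending only on $b$.

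The disjointness matrix on all subsets is $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^{\otimes k}$, which is invertible. The intersection matrix is the all-ones matrix minus this one, and its row and column for the empty set vanish. So the coefficient matrix has rank $2^k-1$.

Condition on all measurements except the vector $(y_{a,1})$ of the left vertices. This vector remains a nondegenerate Gaussian. The actions on the right are functions of at most $rkT$ affine forms in it, namely the messages crossing one link of each path $e^-e^+$. A linear form determined by these must lie in their span. Hence $rkT\ge2^k-1$, and $r\ge cm/\log^2m$. $\square$

Thus, outside nowhere dense classes, the time-stamped strategy of [1] is worst-case optimal among linear strategies up to a factor $O(\log^2m)$.

## 6. Illustrative Examples

*Rings.* With identical sensors on a cycle, (2) gives $\Lambda^o\sim m/4$. Every spanning tree is a path, whose oracle lag is asymptotic to $m/3$. So restricting communication to a spanning tree loses a factor $4/3$. Theorem 3.2 gives lag $(1+o(1))m/4$ with the same message size.

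*Wireless networks.* In a unit disk network, agents are points in the plane and communicate when their distance is at most one. Such networks can contain large cliques, but Theorem 3.2 still holds for them, with $C$ depending only on $\epsilon$.

Indeed, a unit disk graph $G$ has a planar spanning subgraph $G'$ in which the ends of every link of $G$ are joined by a path of at most $341$ links [20]. Fix these paths, using the link itself when it belongs to $G'$. Apply Lemma 3.1 to $G'$ with scale $341\lambda$ and accuracy $\epsilon/682$. Let $G_c$ have the vertices of $G'_c$ and the links of $G$ whose paths lie in $G'_c$. Then (H1) and (H3) carry over.

For (H2), expand a shortest path of $G$ into a walk in $G'$, and use the oldest block this walk meets. The detour is at most $\lfloor\epsilon\lambda/2\rfloor+682$, which is at most $\gamma$ for large $\lambda$. The proof of Theorem 3.2 uses only (H1)–(H3), and only at large scales.

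*A dynamic state.* Let $y_{j,\tau}=H_jx_\tau+n_{j,\tau}$, where $(x_\tau)$ is any process independent of the noises. For each $\tau$, fix a set of agents. The sums of $s_{j,\tau}$ over these sets are sufficient statistics for the trajectory, given the corresponding measurements.

Over a $K_h$-minor-free network, run HA on $s_{j,\tau}$ at every time, for every scale $\lambda=2^\nu\le2\operatorname{diam}G$. The message size is $O_{h,\epsilon}(p\log(2+\operatorname{diam}G))$. For a radius $z\in(\lambda/2,\lambda]$, scale $\lambda$ covers the ball of radius $z$ within $(1+4\epsilon)z$ steps. Each agent uses one scale for each $\tau$. Its filter is then at least as accurate as the oracle filter with all delays multiplied by $1+4\epsilon$. This gives an approximate solution, over these networks, of the dynamic problem raised in [1].

## 7. Conclusion

Messages of the size of a local estimate, which suffice for the oracle performance over trees, asymptotically attain the oracle's lag over all minor-free and unit disk networks. Among classes closed under topological minors, excluding a minor is necessary and sufficient for this. Every other such class contains networks on which much larger messages do essentially no better than a spanning tree. For exact optimality over a fixed horizon, the corresponding boundary is nowhere denseness.

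Two questions remain open here. The first is whether the constants in Section 3 can be made polynomial in $1/\epsilon$. The second is whether the factor two in Theorem 4.1 persists for every exponent $\beta<1$.
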